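# Latent Bandits with a Census.

Claude

*Autonomous unpublished manuscript*

**Abstract**

In a latent bandit, $B$ types of users are split into hidden clusters, and the regret after $N$ rounds can grow like $\kappa B\log(N/B)$. We ask how much of it disappears when the learner receives an aggregate summary of the population. First, if the cluster distributions and sizes are known, the regret is bounded in $N$. The factor $\log(N/B)$ becomes $\log\min\{N/B,B\}$, and we find the exact leading constant. Second, we optimize over all summaries. For a broad class of families, large $B$ and $N\geqslant B^2$, a fixed number $r$ of bits gives minimax regret $(1+o(1))\kappa B\,[\log B+2^{-r}\log(N/B^2)]$. Each bit thus halves the coefficient of $\log N$ for the whole population. About $\log_2B$ bits remove this term, and $B^\rho$ bits leave $(1-\rho)\kappa B\log B$. Finally, nearly the same law holds when the distributions are unknown and only a minimal gap is given.

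## 1. Introduction

A recommender system may not be told the income of any customer, and still know how many customers have a high income. A cognitive radio may not know at which hours a neighbor transmits, and still know for how many hours a day it does. Such counts say almost nothing about a given customer or hour, so one might expect each of them to require as much exploration as before. We show that this is false, and we determine how much a summary of a given length can save.

We use the latent bandit model of Maillard & Mannor (2014), with a set $\mathcal A$ of $A\geqslant2$ arms and a set $\mathcal B$ of $B$ types. A *class* $c\in\mathcal C$ is a tuple of reward distributions $(\nu_{a,c})_{a\in\mathcal A}$. It has means $\mu_{a,c}$, a unique best arm $\star_c$ with mean $\mu^\star_c$, and gaps $\Delta_{a,c}=\mu_c^\star-\mu_{a,c}$. An unknown *instance* $\theta\in\mathcal C^{\mathcal B}$ gives each type a class, and the types sharing a class form a cluster.

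In each round, a type $b$ is drawn independently from a distribution $\Upsilon$ and shown to the learner, who pulls an arm $a$ and observes a reward from $\nu_{a,\theta_b}$. If $N_{a,b}$ counts the pulls of $a$ for $b$ during $N$ rounds, the regret is
$$\mathfrak R(\theta)=\sum_b\mathfrak R_b(\theta),\qquad \mathfrak R_b(\theta)=\sum_a\Delta_{a,\theta_b}\mathbb E_\theta[N_{a,b}].$$

A *summary* is a map $f:\mathcal C^{\mathcal B}\to\{1,\dots,q\}$ whose value $f(\theta)$ is revealed before the first round. We study
$$\mathfrak R^\star(q)=\inf_{f,\ \text{algorithm}}\ \sup_\theta\ \mathfrak R(\theta),$$
where $f$ and the algorithm may depend on $N$. For finite $\mathcal C$, this interpolates between the original problem ($q=1$) and knowing every class ($q=|\mathcal C|^B$).

**Previous work** For known cluster distributions, Maillard & Mannor (2014) obtain a regret of order $\sum_b\log(N\Upsilon(b))$. Two of their statements assume clusters of equal size, but none of their algorithms uses the sizes. Later work bounds the worst-case regret, of order $\sqrt N$, when the clusters must be learned (Pal et al., 2023; Lee et al., 2023; Lu & Zhang, 2026).

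For a fixed population and a fixed summary, Agrawal et al. (1989) and Graves & Lai (1997) provide the tools to express the coefficient of $\log N$ as an optimization problem. For a census its value is zero, which leaves the size of the regret open. That theory also does not compare summaries.

For one bandit, knowing the optimal mean and a lower bound on the gap gives bounded regret (Bubeck et al., 2013, after Lai & Robbins, 1984). Lattimore & Munos (2014) and Tirinzoni et al. (2020) treat structured versions. Applied type by type, these results need side information about each of the $B$ types, whereas we use one number for all of them. Shufaro et al. (2025) relate bits to Bayesian regret at the scale $\sqrt N$. In sequential multiple testing, Song & Fellouris (2017) exploit a known number of signals. We know of no earlier result giving the regret of many bandits as a function of the length of one shared summary.

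Several of our tools are borrowed. Counts and modular counts are the classical codes for detecting one-sided errors (Berger, 1961; Borden, 1982). Our two-stage test follows Kiefer & Sacks (1963), and confirming or restarting follows Yamamoto & Itoh (1979). One lower bound uses a random chain as in Lubell (1966) and a return-time count as in Kac (1947).

**Contribution** Section 2 gives the minimax regret for known cluster sizes, with its leading constant (Theorem 1). Section 3 proves lower bounds for *every* summary (Theorem 2) and shows that checksums attain them (Theorem 3). The constants match for all families when the summary is long, and for the families we call graded when it is short. Section 4 treats unknown distributions (Theorem 4). The proofs are in the appendices.

**Notations.** We write $\tau=N/B$ and $\mathrm{KL}_a(c,c')=\mathrm{KL}(\nu_{a,c}\|\nu_{a,c'})$. We assume $1/(\gamma B)\leqslant\Upsilon(b)\leqslant\gamma/B$ for a fixed $\gamma$. Our algorithms do not use $\Upsilon$, and our lower bounds hold even if it is known. In asymptotic statements, $\mathcal C$ and $\gamma$ are fixed, while $N,B,q,\Upsilon$ vary freely under the stated conditions.

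## 2. Known cluster distributions with known cluster sizes.

In Sections 2 and 3, $\mathcal C$ is a known family of $C$ distinct classes, and all $\mathrm{KL}_a(c,c')$ are finite. Suppose that we label a type $c$ and play $\star_c$, while its true class is $c'$. Exactly one of three cases occurs.

- The classes are *twins*: $\nu_{\star_c,c'}=\nu_{\star_c,c}$ and $\star_{c'}=\star_c$. We then call the label correct.
- The error is *visible*: $\nu_{\star_c,c'}\neq\nu_{\star_c,c}$.
- The error is *hidden*: $\nu_{\star_c,c'}=\nu_{\star_c,c}$ and $\star_{c'}\neq\star_c$. We then write $c'\in\mathcal H(c)$.

Hidden errors are what forces exploration. The constant of Agrawal et al. (1989) is
$$\kappa_c=\min\Big\{\sum_aw_a\Delta_{a,c}\ :\ w\geqslant0,\ \ \sum_aw_a\mathrm{KL}_a(c,c')\geqslant1\ \ \forall c'\in\mathcal H(c)\Big\}.\tag{1}$$
We assume that $\kappa=\max_c\kappa_c$ is positive, that is, some hidden error is possible.

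**Theorem 1** *Fix $\alpha>0$. Let $\mathfrak R^\star[m]$ be the minimax regret over the instances having exactly $m_c\geqslant\alpha B$ types in each class $c$. As $\min\{\tau,B\}\to\infty$,*
$$\mathfrak R^\star[m]=(1+o(1))\sum_cm_c\kappa_c\,\log\min\{\tau,B\}.$$
*For $\tau\geqslant B$, this is attained by an algorithm that does not depend on $N$.*

To first order, the regret therefore stops growing at $N=B^2$.

**High level intuition** If $c'\in\mathcal H(c)$, then $\mu^\star_{c'}>\mu^\star_c$. All hidden errors underestimate the optimal mean, so they cannot cancel in a total.

To use this, call $\phi:\mathcal C\to\{0,\dots,h\}$ a *height* if twins have equal heights and $\phi(c')>\phi(c)$ whenever $c'\in\mathcal H(c)$. The rank of $\mu_c^\star$ among the distinct optimal means is a height with $h\leqslant C-1$. We fix a height $\phi$.

The census determines $\sum_b\phi(\theta_b)$. If our labels have this total and no error is visible, then every label is correct. It thus suffices to test each type at an error level slightly below $1/B$, and to start again when a check fails.

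**Algorithm** We describe the procedure for a *district* $\mathcal D\subset\mathcal B$ of at most $k$ types, whose total height is known modulo $q$. It calls a likelihood test `Test`$(L,\ell)$, defined in Appendix A.1. This test makes a visible error with probability $O(e^{-L})$, and a hidden error of $d$ height levels with probability $O(e^{-L-(d-1)\ell})$.

---
**Algorithm 1** The `Checksum` algorithm.

**Require:** $L\geqslant\ell\geqslant0$ and $\sum_{b\in\mathcal D}\phi(\theta_b)\bmod q$.

Repeat the following *epoch*, each time discarding all earlier data.

1. Run `Test`$(L,\ell)$ on the visits of each $b\in\mathcal D$, obtaining a label $\hat c_b$. A type that has finished plays $\star_{\hat c_b}$ until all have finished.
2. If $\sum_b\phi(\hat c_b)$ has the wrong residue modulo $q$, end the epoch.
3. Otherwise keep playing $\star_{\hat c_b}$ for each $b$. End the epoch when, for some $b$ and $c$, the likelihood ratio of $c$ against $\hat c_b$ on the rewards of $b$ in this stage reaches $e^L$.
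---

**Regret bound** The following guarantee is used in this section and the next.

**Proposition 1** *Let $L\geqslant\log k+\sqrt L$. Assume that either*

*(i) $q>hk$, or*

*(ii) $q\leqslant k\leqslant\tau$, $\ \ell=\frac1q\log(\tau/k)$ and $L\geqslant\log(k/q)+\ell+\sqrt L$.*

*Then, as $L\to\infty$ and uniformly in the other parameters,* `Checksum` *satisfies*
$$\sum_{b\in\mathcal D}\mathfrak R_b(\theta)\leqslant\sum_{b\in\mathcal D}\big(\kappa_{\theta_b}(L-\ell)+\kappa^\phi\ell\big)+o(kL).$$
*Here $\kappa^\phi$ is defined like $\kappa$, with the right-hand side $1$ of each constraint in (1) replaced by $\phi(c')-\phi(c)$.*

## 3. Known cluster distributions with an arbitrary summary.

A summary need not be a count. It could be a hash of $\theta$, or single out particular types. Define
$$\Lambda_1(q)=\log\min\Big\{\tau,\frac B{\log_2(2q)}\Big\},\qquad \ell_q=\frac1q\max\Big\{\log\frac\tau B,0\Big\},$$
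$$\Lambda(q)=\begin{cases}\Lambda_1(q)&\text{if }\tau<B,\\ \max\{\Lambda_1(q),\ \log(B/q)+\ell_q\}&\text{if }\tau\geqslant B.\end{cases}$$

**Theorem 2** *The following lower bounds hold.*

*(a) If $\Lambda_1(q)\to\infty$, then $\mathfrak R^\star(q)\geqslant(1-o(1))\kappa B\Lambda_1(q)$.*

*(b) If $\tau\to\infty$ and $q=o(B)$, then $\mathfrak R^\star(q)\geqslant(1-o(1))\kappa B\Lambda(q)$.*

*(c) For fixed $B$ and $q\leqslant B$, we have $\mathfrak R^\star(q)=\Omega(\log N)$ as $N\to\infty$.*

Part (a) holds because a learner who explores less leaves more hidden errors than the summary can locate. For (b), we move types one by one to hidden classes. The summary repeats after at most about $q$ moves on average, and the learner must detect those moves from rewards alone.

**Theorem 3** *The following upper bounds hold.*

*(a) If $q>hB$, then $\mathfrak R^\star(q)$ is bounded in $N$. If also $\Lambda_1(q)\to\infty$, then $\mathfrak R^\star(q)\leqslant(1+o(1))\kappa B\Lambda_1(q)$.*

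*(b) If $\tau\to\infty$ and $q=o(B)$, then $\mathfrak R^\star(q)\leqslant(1+o(1))B\big[\kappa\Lambda(q)+(\kappa^\phi-\kappa)\ell_q\big]$.*

The two parts (a) match for every family. For (b), note that $\kappa\leqslant\kappa^\phi\leqslant h\kappa$. We call a family *graded* if $\kappa^\phi=\kappa$ for some height. The two parts (b) match for graded families, and for all families when $\ell_q=o(\log B)$. Here are two kinds of graded families.

*Two levels.* Suppose that $\mathcal H(c')=\emptyset$ whenever $c'\in\mathcal H(c)$. Then $\phi(c)=\mathbb I\{\mathcal H(c)=\emptyset\}$ is a height with $h=1$. This covers all two-class families, and all families whose classes share a default arm and differ pairwise on every other arm. Here the regret is bounded in $N$ *if and only if* $q\geqslant B+1$.

*Gaussian grids.* Let $\mathcal C$ contain all tuples of Gaussians with variance $R^2$, means in $\{0,\Delta,\dots,h\Delta\}$ and a unique best arm, where $h\geqslant2$. Take $\phi(c)=\mu_c^\star/\Delta$ and $w_a=R^2/(2\Delta\Delta_{a,c})$ for $a\neq\star_c$. Since $(\Delta_{a,c}+d\Delta)^2\geqslant4d\Delta\Delta_{a,c}$, these weights are feasible, so
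$$\kappa^\phi\leqslant\kappa_\Delta:=\frac{(A-1)R^2}{2\Delta}.$$
Conversely, the class with means $(\Delta,0,\dots,0)$ has $\kappa_c\geqslant\kappa_\Delta$, because raising any one zero to $2\Delta$ gives a class of $\mathcal H(c)$.

**Illustration** For a graded family, with $B\to\infty$ and $N\geqslant B^2$, the theorems give the following values.

| Length of the summary | $\mathfrak R^\star/(\kappa B)$, up to a factor $1+o(1)$ |
|---|---|
| $0$ bits | $\log(N/B)$ |
| $r$ bits, $r$ fixed | $\log B+2^{-r}\log(N/B^2)$ |
| from $\log_2(hB+1)$ to $B^{o(1)}$ bits | $\log B$ |
| $B^\rho$ bits, $0<\rho<1$ | $(1-\rho)\log B$ |

When $N\leqslant B^2$ and $\tau\to\infty$, no summary of $B^{o(1)}$ bits changes the leading term.

## 4. The agnostic case.

In a finite family, hidden errors require two classes to agree exactly on an arm. When the distributions are unknown, such agreements cannot be ruled out.

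Fix $\Delta\in(0,1/2]$. Let $\mathcal C$ now contain *all* tuples of $R$-sub-Gaussian distributions with means in $[0,1]$ whose suboptimal arms have gaps at least $\Delta$. The learner knows only $R$ and $\Delta$, and there may be any number of clusters.

The summary consists of low-order digits of the total optimal value. For a district $\mathcal D$ of at most $k$ types, let $V=\sum_{b\in\mathcal D}\mu^\star_{\theta_b}/\Delta$. We fix $\varepsilon\in(0,1/4)$ and reveal $\lfloor V/(1-\varepsilon)\rfloor\bmod q$. Let $\mathcal V$ be the set of real numbers that would give the same message as $V$.

---
**Algorithm 2** The `A-Checksum` algorithm.

**Require:** $L$ and the set $\mathcal V$.

Repeat the following epoch, each time discarding all earlier data.

1. Run `A-Test`$(L)$ (Appendix C) on each $b\in\mathcal D$, obtaining an arm $\hat a_b$. Play $\hat a_b$ for $b$ during the rest of the epoch.
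2. Once all tests have finished, cut time into cycles, each ending when all types of $\mathcal D$ have appeared in it. Let $Y_j$ be the sum of their first rewards in cycle $j$, divided by $\Delta$.
3. End the epoch after cycle $j$ if $(Y_1+\dots+Y_j)/j$ is farther than $r_j=\frac R\Delta\sqrt{2k(L+2\log j)/j}$ from $\mathcal V$.
---

**Theorem 4** *In the agnostic case, the following hold.*

*(a) If $q\geqslant1+2B/\Delta$, then $\mathfrak R^\star(q)$ is bounded in $N$. If also $\Lambda_1(q)\to\infty$, then $\mathfrak R^\star(q)=(1+o(1))\kappa_\Delta B\Lambda_1(q)$.*

*(b) If $\tau\to\infty$ and $2\leqslant q=o(B)$, then*
$$(1-o(1))\kappa_\Delta B\Lambda(q)\leqslant\mathfrak R^\star(q)\leqslant(1+o(1))\kappa_\Delta B\Lambda(q-1).$$

The two sides of (b) differ by a factor of at most $q/(q-1)+o(1)$, so they match when $q\to\infty$. By (a), one number of $\log_2(B/\Delta)+O(1)$ bits gives bounded regret on $B$ otherwise unrelated bandits.

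## 5. Discussion

The regret of a latent bandit has two parts. The first, $\kappa B\log\min\{\tau,B\}$, pays for labeling the types, and only a summary of polynomial length reduces it by a constant factor. The second, $\kappa B\log(N/B^2)$ for $N\geqslant B^2$, protects against a few labels being wrong. A very short summary reduces this part, because the errors that rewards do not reveal all have the same sign.

We have not determined the exact coefficient of $\log N$ for short summaries in families that are not graded, for fixed $q$ in the agnostic case, or for $q$ proportional to $B$ and below our thresholds for bounded regret. Our algorithms also need an exact summary. The value of a noisy census, such as a differentially private one, is a natural next question.

## A. Technical details for known cluster sizes.

### A.1. Proof of Proposition 1

**Step 1. The test.** For a label $\tilde c$ and a class $c$ that is not its twin, set
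$$x(\tilde c,c)=\begin{cases}L-\ell+\ell\,(\phi(c)-\phi(\tilde c))&\text{if }c\in\mathcal H(\tilde c),\\ L&\text{otherwise.}\end{cases}$$
Note that $x(\tilde c,c)\geqslant L$.

Let $w$ and $v$ solve, at $\tilde c$, the programs defining $\kappa$ and $\kappa^\phi$. Their coordinates at $\star_{\tilde c}$ cost nothing, so we take both to be at least $1/\mathrm{KL}_{\star_{\tilde c}}(\tilde c,c)$ for every $c$ making this divergence positive. Then $n^{\tilde c}=(L-\ell)w+\ell v$ satisfies $\sum_an_a^{\tilde c}\mathrm{KL}_a(\tilde c,c)\geqslant x(\tilde c,c)$ for every non-twin $c$.

`Test`$(L,\ell)$ repeats the following attempt, on fresh samples, until it accepts.

1. Pull each arm $\lceil\sqrt L\rceil$ times, and let $\tilde c$ be a maximum likelihood class.
2. Pull each arm $a$ another $\lceil(1+\xi)n^{\tilde c}_a\rceil$ times.
3. Accept $\tilde c$ if, on this second batch, its log-likelihood ratio against each non-twin $c$ is at least $x(\tilde c,c)$.

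Let $c$ be the true class. By the law of large numbers, $\tilde c=c$ with probability $1-o(1)$. In that case each log-likelihood ratio has mean at least $\xi L$ above its threshold. It is a sum of $O(L)$ independent terms from finitely many integrable laws, so it deviates from its mean by $o(L)$ in probability, uniformly in $\ell$.

An attempt therefore accepts $c$ with probability $1-o(1)$ for each fixed $\xi>0$. The same holds for some $\xi=\xi(L)\to0$, which we use. The expected number of attempts is $1+o(1)$.

By Wald's identity, the test has expected length $O(L)$ and expected regret at most $\kappa_c(L-\ell)+\kappa^\phi\ell+o(L)$. By Markov's inequality for the likelihood ratio, an attempt accepts a given non-twin $\tilde c$ with probability at most $e^{-x(\tilde c,c)}$. Hence, for large $L$,
$$\mathbb P(\hat c=\tilde c)\leqslant2e^{-x(\tilde c,c)}.\tag{2}$$

**Step 2. Reduction to one epoch.** Let the algorithm run forever. An epoch ends only if a label is incorrect, or if all labels are correct and a likelihood ratio in stage 3 reaches $e^L$. By (2) and Ville's inequality, this has probability $p\leqslant3Cke^{-L}=o(1)$.

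Epoch $j$ starts with probability $p^{j-1}$ and is then distributed like the first. The total regret is thus at most $(1-p)^{-1}$ times the expected regret in the first $N$ rounds of one epoch.

Sampling the rewards of each type in advance shows that the tests are independent of one another and of the arrivals. Step 1 bounds their cost. It remains to bound the cost of playing incorrect labels.

**Step 3. Waiting and visible errors.** During $T$ visits of a type $b'$, another type is visited at most $\gamma^2T$ times on average. Waiting in stage 1 therefore costs at most
$$\sum_b\mathbb P(\hat c_b\text{ incorrect})\sum_{b'\neq b}O(L)=O(k^2Le^{-L})=o(k).$$

If some error is visible in stage 3, the log-likelihood ratio of that type's true class is a random walk with positive drift. It reaches $L$ after $O(L)$ visits on average, during which the district loses $O(kL)$. Visible errors occur with probability $O(ke^{-L})$, so they also contribute $o(k)$.

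**Step 4. Hidden errors.** Let $D_b=\phi(\theta_b)-\phi(\hat c_b)$ if the error at $b$ is hidden, and $D_b=0$ otherwise. Put $D=\sum_bD_b$.

When no error is visible, stage 3 is reached only if $q$ divides $D$. It then costs nothing if $D=0$, and $O(\tau D)$ otherwise. In case (i) we have $D<q$, and the proof is complete.

In case (ii), inequality (2) gives, for large $L$,
$$\mathbb Ee^{(\ell+2)D_b}\leqslant1+2Ce^{2h}e^{\ell-L}\leqslant1+q/k.$$
For any $t>0$ we have $D\,\mathbb I\{D\geqslant t\}\leqslant e^{D+(\ell+1)(D-t)}$. By independence,
$$\max_b\mathbb Ee^{(\ell+2)D_b}\leqslant1+t/k\quad\Longrightarrow\quad\mathbb E\big[D\,\mathbb I\{D\geqslant t\}\big]\leqslant e^{-\ell t}.\tag{3}$$
With $t=q$, the remaining cost is $O(\tau e^{-\ell q})=O(k)$. ∎

### A.2. A lower bound for nearly independent classes

Fix $c$ with $\kappa_c>0$. Linear programming duality in (1) gives a distribution $\lambda$ on $\mathcal H(c)$ with $\sum_{c'}\lambda_{c'}\mathrm{KL}_a(c,c')\leqslant\Delta_{a,c}/\kappa_c$ for all $a$. Put $I_\theta(b,c')=\sum_a\mathbb E_\theta[N_{a,b}]\mathrm{KL}_a(c,c')$. Then
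$$\sum_{c'}\lambda_{c'}I_\theta(b,c')\leqslant\mathfrak R_b(\theta)/\kappa_c\qquad\text{if }\theta_b=c.\tag{4}$$

Let $G=\{b:N_{\star_c,b}\geqslant\tau/(4\gamma)\}$. By Chebyshev's inequality, a type has fewer than $\tau/(2\gamma)$ visits with probability at most $4\gamma/\tau$. Markov's inequality for the number of suboptimal pulls then gives a constant $K$ such that
$$\begin{aligned}\mathbb P_\theta(b\notin G)&\leqslant K(1+\mathfrak R_b(\theta))/\tau&&\text{if }\theta_b=c,\\ \mathbb P_\theta(b\in G)&\leqslant K\,\mathfrak R_b(\theta)/\tau&&\text{if }\theta_b\in\mathcal H(c).\end{aligned}\tag{5}$$

**Lemma 1** *Fix $\alpha>0$, and let $\pi$ be a distribution on $\mathcal C$ with all weights at least $\alpha$. Draw $\theta$ from a law $\Pi\leqslant Q\pi^{\otimes B}$ whose marginals all equal $\pi$. Let the summary have $q$ values, and let $k=\min\{\tau,B/\log_2(2qQ)\}\to\infty$. If $\mathbb E\,\mathfrak R(\theta)=O(B\log k)$, then*
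$$\mathbb E\sum_{b:\theta_b=c}\mathfrak R_b(\theta)\geqslant(1-o(1))\kappa_c\pi_cB\log k.$$

*Proof.* Suppose that, along a subsequence, the left side is at most $(1-2\varepsilon)\kappa_c\pi_cB\log k$ for some $\varepsilon\in(0,1/2)$.

**Step 1. Many types are treated as $c$ on weak evidence.** Let $\rho_b(c')$ be the likelihood ratio of $c'$ against $c$ on all rewards of $b$, and let $Z_b=-\sum_{c'}\lambda_{c'}\log\rho_b(c')$. Jensen's inequality gives $e^{-Z_b}\leqslant\sum_{c'}\lambda_{c'}\rho_b(c')$.

If $\theta_b=c$, each $\rho_b(c')$ has mean one, so the negative part of $Z_b$ has mean at most one. By (4), its positive part has mean at most $\mathfrak R_b(\theta)/\kappa_c+1$. Define
$$S=\Big\{b\in G:\ Z_b\leqslant(1-\varepsilon)\log k,\ \ \sum_{c'\in\mathcal C}\rho_b(c')\leqslant\log k\Big\}.$$
Counting only types of class $c$, Markov's inequality and (5) give
$$\mathbb E|S|\geqslant\pi_cB-\frac{(1-2\varepsilon)\pi_cB\log k+B}{(1-\varepsilon)\log k}-\frac{CB}{\log k}-O\Big(\frac{B\log k}\tau\Big)\geqslant(\varepsilon\alpha-o(1))B.$$
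With $\delta=\varepsilon\alpha/3$, we eventually have $\mathbb P(|S|\geqslant\delta B)\geqslant\delta$.

**Step 2. Many of them belong to a hidden class.** Let $W=|\{b\in S:\theta_b\in\mathcal H(c)\}|$. Let $\mathbb P^j$ be the law obtained by drawing $\theta$ from $\pi^{\otimes B}$ and giving the algorithm the message $j$, whatever $\theta$ is.

Under $\mathbb P^j$ and given the history, $S$ is fixed and the $\theta_b$ are independent, with laws proportional to $\pi_{c'}\rho_b(c')$. Each $b\in S$ thus has its class in $\mathcal H(c)$ with conditional probability at least
$$\alpha e^{-Z_b}/\log k\geqslant\alpha k^{\varepsilon-1}/\log k.$$
Set $\omega=\delta\alpha Bk^{\varepsilon-1}/\log k$. Chernoff's bound gives
$$\mathbb P^j(|S|\geqslant\delta B,\ W\leqslant\omega/2)\leqslant e^{-\omega/8}.$$
The true joint law of $\theta$ and the history is at most $Q\sum_j\mathbb P^j$. It gives this event probability at most $qQe^{-\omega/8}$, which tends to zero because $\omega/\log_2(2qQ)\to\infty$.

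**Step 3. Conclusion.** Eventually $\mathbb EW\geqslant\delta\omega/4$. By (5) and $\tau\geqslant k$,
$$\mathbb E\,\mathfrak R(\theta)\geqslant\tau\,\mathbb EW/K=\Omega(Bk^\varepsilon/\log k),$$
which contradicts the assumption. ∎

### A.3. Proof of Theorem 1

**Step 1. Upper bound.** Without any summary, we can run `Test`$(\log\tau,0)$ once per type and commit to the result. By (2), this gives
$$\mathfrak R(\theta)\leqslant\sum_b\kappa_{\theta_b}\log\tau+o(B\log\tau),\tag{6}$$
which settles $\tau<B$. For $\tau\geqslant B$, apply Proposition 1(i) with $k=B$, $q=hB+1$, $\ell=0$ and $L$ solving $L=\log B+\sqrt L$.

**Step 2. Lower bound.** Let $\Pi$ be uniform on the instances with sizes $m$, and let $\pi=m/B$. Under $\pi^{\otimes B}$, the vector $m$ is the most likely of at most $(B+1)^C$ size vectors. Hence $\Pi\leqslant(B+1)^C\pi^{\otimes B}$.

With $q=1$ and $Q=(B+1)^C$, we have $\log k\sim\log\min\{\tau,B\}$. We may assume that the regret is $O(B\log k)$. Apply Lemma 1 to each $c$ with $\kappa_c>0$, and sum. ∎

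## B. Technical details for an arbitrary summary.

### B.1. Proof of Theorem 2

Fix $c$ with $\kappa_c=\kappa$, and take $\lambda$ and $G$ from Appendix A.2. Fix a summary $f$ and an algorithm, with worst-case regret $\mathfrak R$.

**Step 1. Parts (a) and (c).** For (a), we may assume $\mathfrak R\leqslant\kappa B\Lambda_1(q)$. Apply Lemma 1 with $Q=1$, $\pi_c=1-\varepsilon$ and the remaining mass spread evenly. Then let $\varepsilon\to0$.

From now on, all instances use only classes in $\{c\}\cup\mathcal H(c)$. Let $F_\theta$ be the event that $G=\{b:\theta_b=c\}$. By (5),
$$\mathbb P_\theta(F_\theta)\geqslant1-\eta,\qquad\eta=K(B+\mathfrak R)/\tau.$$
Suppose that $\theta'$ is obtained from $\theta$ by moving some types out of $c$, and that $f(\theta')=f(\theta)$. The algorithm receives the same message in both instances. The chain rule and data processing for the Kullback–Leibler divergence give
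$$\sum_{b:\theta'_b\neq\theta_b}I_\theta(b,\theta_b')=\mathrm{KL}(\mathbb P_\theta\|\mathbb P_{\theta'})\geqslant(1-\eta)\log\frac1{\mathbb P_{\theta'}(F_\theta)}-\log2.\tag{7}$$

For (c), start with all types in $c$ and move them one at a time to a fixed $c'\in\mathcal H(c)$. Two of these $B+1$ instances share a summary. For that pair, the left side of (7) is $O(\mathfrak R)$, since $\mathrm{KL}_{\star_c}(c,c')=0$. Also $\mathbb P_{\theta'}(F_\theta)\leqslant\eta$. If $\mathfrak R\leqslant\sqrt N$, then $\eta=O(N^{-1/2})$, and (7) gives $\mathfrak R=\Omega(\log N)$.

**Step 2. Reduction for (b).** By (a), we may assume $\tau\geqslant B$. Write $u=\log(B/q)\to\infty$ and $\ell=\ell_q$, and fix $\varepsilon>0$.

If $\ell<\varepsilon u$, then $\Lambda(q)\leqslant(1+\varepsilon)\Lambda_1(q)$ and (a) applies. Since $\varepsilon$ is arbitrary, it suffices to prove $\mathfrak R\geqslant(1-o(1))\kappa B(u+\ell)$ when $\ell\geqslant\varepsilon u$. We may then assume $\mathfrak R=O(B\ell)$. Consequently
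$$\eta=O(\ell e^{-q\ell})\to0,\qquad\log(1/\eta)\geqslant(1-o(1))q\ell.$$

**Step 3. The summary repeats quickly along a random chain.** Fix a small $\delta>0$, and put $M=\lfloor\delta B\rfloor$ and $J=\lceil e^{2/\delta}\rceil$. Eventually $Jq\leqslant\delta M$.

Let $\theta^0$ have all types in $c$. For $j\leqslant3M$, obtain $\theta^j$ from $\theta^{j-1}$ by choosing a uniform type $\beta_j$ among those still in $c$, and moving it to an independent class $c_j\sim\lambda$. Let $g_i$ be the least $s\geqslant1$ with $f(\theta^{i+s})=f(\theta^i)$, or $\infty$ if there is none.

For $M\leqslant i<2M$, the intervals $[i,i+\min\{g_i,Jq\})$ lie in $[M,2M+Jq)$. Those with the same value of $f(\theta^i)$ are disjoint, so their total length is at most $q(M+Jq)$. We can therefore fix $i\in[M,2M)$ such that $g=g_i$ satisfies
$$\mathbb E\min\{g,Jq\}\leqslant(1+\delta)q.$$
In particular $\sum_{t=q}^{Jq-1}\mathbb P(g>t)\leqslant2q$, while $\sum_{t=q}^{Jq-1}1/t\geqslant2/\delta$. Hence some integer $t\in[q,Jq)$ has $t\,\mathbb P(g>t)\leqslant\delta q$. Fix it, and let $\sigma=\min\{g,t\}$.

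**Step 4. A repetition requires much evidence.** Given $\theta^{i+s}=\theta'$, the instance $\theta^i$ is uniform over the $\binom{i+s}s$ instances obtained by returning $s$ moved types to $c$. Their events $F_\theta$ are disjoint from one another and from $F_{\theta'}$. For $1\leqslant s\leqslant t$, this gives
$$\mathbb E\big[\mathbb P_{\theta^{i+s}}(F_{\theta^i})\big]\leqslant\eta\Big/\binom{i+s}s\leqslant\eta\,(t/M)^s.$$
By Markov's inequality and a union bound, with probability at least $1-\delta/J$ over the chain,
$$\mathbb P_{\theta^{i+s}}(F_{\theta^i})\leqslant\frac{J\eta}\delta\Big(\frac{2t}M\Big)^s\qquad\text{for all }1\leqslant s\leqslant t.$$
Let $\mathcal E$ be the event that this holds and $g\leqslant t$. Then $t\,\mathbb P(\overline{\mathcal E})\leqslant2\delta q$, and so $\mathbb P(\overline{\mathcal E})\leqslant2\delta$.

On $\mathcal E$, inequality (7) applies to $\theta^i$ and $\theta^{i+\sigma}$. Since $\log(M/(2t))\geqslant u-O(1)$, it yields
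$$X:=\sum_{s=1}^\sigma I_{\theta^i}(\beta_{i+s},c_{i+s})\geqslant(1-o(1))(\sigma u+q\ell).$$
Using $X\geqslant0$, $\sigma\leqslant t$ and $u\leqslant\ell/\varepsilon$, we obtain
$$\mathbb EX\geqslant(1-o(1))\big(u\,\mathbb E\sigma+(1-2\delta-2\delta/\varepsilon)\,q\ell\big).\tag{8}$$

**Step 5. Evidence costs regret.** Given the chain up to time $i+s-1$, the type $\beta_{i+s}$ is uniform over at least $(1-3\delta)B$ types, all of class $c$ in $\theta^i$. By (4), the conditional mean of $I_{\theta^i}(\beta_{i+s},c_{i+s})$ is at most $\mathfrak R/(\kappa(1-3\delta)B)$. The event $\{\sigma\geqslant s\}$ is determined by the same past, so
$$\mathbb EX\leqslant\frac{\mathfrak R\;\mathbb E\sigma}{\kappa(1-3\delta)B}.$$
Combine this with (8), and divide by $\mathbb E\sigma\leqslant(1+\delta)q$:
$$\mathfrak R\geqslant(1-o(1))(1-3\delta)\,\kappa B\Big(u+\frac{1-2\delta-2\delta/\varepsilon}{1+\delta}\,\ell\Big).$$
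Letting $\delta\to0$ proves (b). ∎

### B.2. Proof of Theorem 3

**Step 1. Part (a).** Proposition 1(i), with $k=B$, $\ell=0$ and a large enough $L$, gives a bound free of $N$.

For the asymptotic bound, let $k_0=B/\log_2(2q)\to\infty$. If $\tau\leqslant k_0$, use (6). Otherwise take $k=\min\{B,\lceil k_0\log^2k_0\rceil\}$, so that $\log k\sim\Lambda_1(q)$. Split $\mathcal B$ into $\lceil B/k\rceil$ districts of size at most $k$, and reveal the total height of each.

If $k=B$, this takes $hB+1\leqslant q$ values. If $k<B$, it takes at most $(2B/k)\log_2(hk+1)=o(\log_2(2q))$ bits, which is eventually within the budget. Apply Proposition 1(i) in each district, with modulus $hk+1$, $\ell=0$ and $L=\log k+\sqrt L$.

**Step 2. Part (b).** Here $\Lambda_1(q)\sim\log\min\{\tau,B\}$. If $\tau<B$, use (6). Otherwise apply Proposition 1(ii) with $k=B$ and
$$L=\max\{\log B,\ \log(B/q)+\ell_q\}+\sqrt L,$$
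which satisfies $L\sim\Lambda(q)$. ∎

## C. Technical details for the agnostic case.

We prove Theorem 4.

**Step 1. Lower bounds.** Restrict to Gaussian classes with variance $R^2$: the class with means $(\Delta,0,\dots,0)$, and the $A-1$ classes obtained by raising one zero to $2\Delta$. This finite family has $\kappa=\kappa_\Delta$, and Theorem 2 applies.

**Step 2. The test.** Let $\xi=L^{-1/4}$, with $L$ large. `A-Test`$(L)$ repeats the following attempt until it accepts.

1. Pull each arm $\lceil L^{3/4}\rceil$ times. Let $\tilde a$ be the empirical best arm, and let $\tilde\Delta_a$ be the empirical gap of $a\neq\tilde a$, clipped to $[\Delta,1]$.
2. Pull $\tilde a$ another $n_0=\lceil L^2\rceil$ times. Pull each $a\neq\tilde a$ another $n_a$ times, where $n_a$ is the least positive integer with
$$\frac1{n_0}+\frac1{n_a}\leqslant\frac{2\Delta(\tilde\Delta_a-3\xi)}{R^2L}.$$
3. Accept $\tilde a$ if the means of this second batch satisfy $\bar X_{\tilde a}-\bar X_a\geqslant\tilde\Delta_a-3\xi$ for all $a\neq\tilde a$.

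Let $c$ be the true class. Except with probability $2A\exp(-L^{1/4}/(2R^2))$, all first-batch means are accurate to $\xi$. In that case $\tilde a=\star_c$ and $|\tilde\Delta_a-\Delta_{a,c}|\leqslant2\xi$. The attempt then costs $(1+o(1))\kappa_\Delta L$, and it rejects with probability at most $Ae^{-\xi^2L/4}=o(1)$.

Every attempt has length $O(L^2)$. So, uniformly in $c$, the test has expected length $O(L^2)$ and expected regret $(1+o(1))\kappa_\Delta L$.

If $\tilde a$ has gap $d\Delta>0$, it passes the comparison with $a=\star_c$ with probability at most
$$\exp\Big(-\frac{(\tilde\Delta_a-3\xi+d\Delta)^2}{2R^2(1/n_0+1/n_a)}\Big)\leqslant e^{-dL},$$
by $(x+y)^2\geqslant4xy$. The test therefore returns a given arm of gap $d\Delta$ with probability at most $2e^{-dL}$. In particular, testing once with $L=\log\tau$ and committing gives (6) with $\kappa_\Delta$ in place of $\kappa_{\theta_b}$.

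**Step 3. The check.** Assume $L\geqslant\log k+\sqrt L$. Constants may now depend on $\varepsilon$. Put
$$D_b=\Delta_{\hat a_b,\theta_b}/\Delta,\qquad D=\sum_bD_b,\qquad t=(q-1)(1-2\varepsilon).$$
Either $D=0$ or $D\geqslant1$, and $\mathbb ED=O(ke^{-L})$.

Given the tests and the arrivals, the $Y_j$ are independent and $(R\sqrt k/\Delta)$-sub-Gaussian, with mean $V-D$. Their average after $j$ cycles is farther than $r_j$ from $V-D$ with probability at most $2e^{-L}/j^2$.

If $D=0$, the epoch thus ends with probability at most $4e^{-L}$. Overall it ends with probability $o(1)$, so it suffices to consider one epoch, as in Appendix A.1. The waiting cost is $O(k^2L^2e^{-L})=o(k)$, by the argument given there.

The set $\mathcal V$ contains $V$ and consists of intervals of length $1-\varepsilon$, repeated with period $q(1-\varepsilon)$. If $1\leqslant D\leqslant t$, then $V-D$ is at distance at least $\varepsilon$ from $\mathcal V$. Moreover $r_j<\varepsilon/2$ for all $j$ beyond some $j_0=O(kL)$. The epoch therefore ends after $O(kL)$ cycles on average.

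By the coupon collector bound, a cycle contains on average $O(1+\log k)=O(L)$ visits of each type. The case $1\leqslant D\leqslant t$ thus costs $O(kL^2)\,\mathbb ED=o(k)$.

**Step 4. Undetected errors.** If $q\geqslant1+2k/\Delta$, then $D\leqslant k/\Delta\leqslant t$ always. The regret of the district is at most $\kappa_\Delta|\mathcal D|L+o(kL)$, for every $N$. Part (a) follows with the districts of Appendix B.2, each using the modulus $\lceil1+2k/\Delta\rceil$.

For (b), Step 2 settles $\tau<B$. Otherwise take $k=B$, $\ell=t^{-1}\log(\tau/B)$ and
$$L=\max\{\log B,\ \log(B/t)+\ell\}+\sqrt L.$$
For large $L$, Step 2 gives $\mathbb Ee^{(\ell+2)D_b}\leqslant1+2Ae^{\ell+2-L}\leqslant1+t/B$. By (3), the case $D>t$ costs $O(\tau e^{-\ell t})=O(B)$. The total regret is at most
$$(1+o(1))\kappa_\Delta BL\leqslant\frac{1+o(1)}{1-2\varepsilon}\,\kappa_\Delta B\Lambda(q-1).$$
Letting $\varepsilon\to0$ completes the proof. ∎
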